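# Inertial Generalized f-Projection Method for Fixed Point, Monotone Inclusion and Equilibrium Problems without a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking projection theorems for countably many fixed point problems, maximal monotone operators and generalized mixed equilibrium problems assume that a common solution exists. We remove this assumption on a bounded closed convex search set. The problems are grouped into blocks. A convex penalty $v$ measures the distances from a point to the solution sets of the blocks, and its minimum $t^*$ is assumed finite. The space is reflexive, strictly convex and smooth, and both it and its dual have the Kadec–Klee property. We give an inertial algorithm that converges strongly to the generalized $f$-projection of the starting point onto $\{v\le\sigma(t^*)\}$. Here $\sigma$ is any left-continuous function with $\sigma(0)=0$, $\sigma(t)\ge t$ and $(t-\sigma(s))^+=o(t-s)$ as $s\uparrow t$, for example $\sigma(t)=(1+\eta)t$ with $\eta>0$. If the search set contains a common solution, the limit is the usual one. In $\ell^2$, the last condition on $\sigma$ is necessary for every deterministic method based on resolvent evaluations. For such methods we also show, in $\mathbb R^3$, that exact minimizers of $v$ are out of reach in general and that boundedness cannot be dropped.

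**Keywords:** Inertial algorithm, generalized $f$-projection, inconsistent system, maximal monotone operator, generalized mixed equilibrium problem, strong convergence.

**MSC2010:** 47H05, 47H09, 47J25.

## 1 Introduction

Many problems of nonlinear analysis ask for a point that meets several requirements at once. When the requirements come from different models or measurements, they may conflict, and this is seldom known in advance. An algorithm should then find a common solution if there is one, and a well-defined compromise otherwise.

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $Q\subset E$ be nonempty, closed and convex. Given $B,b:Q\times Q\to\mathbb R$ and $A:Q\to E^*$, the generalized mixed equilibrium problem $GMEP(B,A,b)$ asks for $x\in Q$ with
$$\Theta(x,y):=B(x,y)+\langle y-x,Ax\rangle+b(x,y)-b(x,x)\ge0\qquad\forall y\in Q.\tag{1.1}$$
We study it together with inclusions $0\in Sx$, where $S\subset E\times E^*$ is maximal monotone, and with fixed point problems. Put
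$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

**Definition 1.1.** A mapping $T:Q\to Q$ is *total quasi-$\phi$-asymptotically nonexpansive relative to a set $C$* if there are nonnegative sequences $\zeta_n,\mu_n\to0$ and a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that
$$\phi(p,T^nx)\le\phi(p,x)+\zeta_n\psi(\phi(p,x))+\mu_n\qquad(p\in C,\ x\in Q,\ n\ge1).$$
It is *fixed-point closed* if $x_n\to x$ and $Tx_n\to x$ imply $Tx=x$. Every closed mapping has this property.

Fix $\omega_0\in E$, $\varpi>0$ and a convex lower semicontinuous $f:E\to\mathbb R$, and write
$$G(x)=\phi(x,\omega_0)+2\varpi f(x).$$
The generalized $f$-projection $\Pi^f_K\omega_0$ of Wu and Huang [2] is the minimizer of $G$ on a nonempty closed convex set $K$.

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method. Kimura and Takahashi [4] analyzed it in Banach spaces through Mosco convergence. Versions with $\Pi^f$ were given by Li, Huang and O'Regan [5] and by Saewan et al. [6]. Deng [7] dispensed with uniformity across a countable family of mappings.

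In 2024, Umar, Tafida and Haruna [1] treated countable families of all three kinds in uniformly smooth and uniformly convex spaces, with closed, uniformly Lipschitz mappings. Up to indexing, their scheme has the form
$$\begin{cases}w_n=\omega_n+\alpha_n(\omega_n-\omega_{n-1}),\\ Q_{n+1}=\{p\in Q_n:\phi(p,u_n)\le\phi(p,w_n)+\delta_n\},\\ \omega_{n+1}=\Pi^f_{Q_{n+1}}\omega_0,\end{cases}$$
where $u_n$ is obtained from $w_n$ through powers of the mappings and resolvents. Their Theorem 3.1 asserts that $\omega_n\to\Pi^f_\Gamma\omega_0$, where $\Gamma$ is the set of common solutions. In 2026, Uba [8] gave a related theorem for four countable families, activating one member of each at a time. All these results assume $\Gamma\ne\emptyset$.

Inconsistent problems have mainly been studied in Hilbert spaces, using the projections onto the individual sets; see Combettes [9], Combettes and Bondon [10] and the review [11]. Here those projections are not available, and the given operators are no substitute for them. On $\mathbb R$, let $T_1x=(1-\varepsilon)x$ and $T_2x=1$, with $0<\varepsilon<1$. The fixed point sets are $\{0\}$ and $\{1\}$, so the least-squares compromise is $1/2$. But the fixed point of $(T_1+T_2)/2$ is $1/(1+\varepsilon)$.

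In this article we remove the assumption $\Gamma\neq\emptyset$ on bounded search sets, and we determine the price of doing so.

- Theorem 3.1 gives strong convergence to a compromise that depends on the operators only through their solution sets. If the least possible penalty is finite, the penalty of the limit can be kept within any prescribed factor $1+\eta>1$ of it.
- Theorem 3.2 reaches the exact minimum for finitely many problems and a continuous penalty, when an interior point of each solution set is known.
- Theorem 3.5 shows that, for deterministic methods, the condition on the tolerance is necessary in $\ell^2$, and that neither exactness in general nor an unbounded search set is possible.
- Corollary 4.1 recovers the conclusion of [1, Theorem 3.1], for unbounded $Q$ as well.

Several tools are borrowed. Projection onto a level set of a cutting-plane model comes from the level methods of Lemaréchal, Nemirovskii and Nesterov [12]. The limit arguments follow Tsukada [13] and [4], and fixed-point closedness is taken from Bauschke, Chen and Wang [14]. The lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [15]. That a fixed point set is in general known only from outside is made precise, in a computability setting, by Neumann [16].

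## 2 Preliminaries

Throughout, $E$ is reflexive, strictly convex and smooth, and both $E$ and $E^*$ have the *Kadec–Klee property*: weak convergence together with convergence of the norms implies strong convergence. Uniformly smooth and uniformly convex spaces are of this kind.

The function $G$ is continuous, strictly convex and coercive, so $\Pi^f_K\omega_0$ exists and is unique. We write $P_K$ for the metric projection onto $K$ and $d(x,K)$ for the distance. We use $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(y,w)=\phi(y,u)+\phi(u,w)+2\langle y-u,Ju-Jw\rangle.\tag{2.1}$$

The following facts are standard.

**Lemma 2.1.**

(i) $\phi(y,u_n)\to0$ if and only if $u_n\to y$. In that case $Ju_n\to Jy$.

(ii) If $x_n\rightharpoonup x$ and $\limsup G(x_n)\le G(x)$, then $x_n\to x$.

(iii) Let $K_n$ be decreasing nonempty bounded closed convex sets, with intersection $K$. Then $K\ne\emptyset$ and $d(x,K_n)\uparrow d(x,K)$. If $x_n\to x$, then $P_{K_n}x_n\to P_Kx$.

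*Proof.* (i) Let $\phi(y,u_n)\to0$. Then $\|u_n\|\to\|y\|$ and $\langle y,Ju_n\rangle\to\|y\|^2$. By smoothness, every weak cluster point of $\{Ju_n\}$ equals $Jy$. The Kadec–Klee property of $E^*$ gives $Ju_n\to Jy$.

If $u_n\to y$, then $\phi(y,u_n)=\|y\|^2-\|u_n\|^2+2\langle u_n-y,Ju_n\rangle\to0$. Thus $J$ is continuous. The same reasoning in $E^*$ shows that $J^{-1}$ is continuous, which completes the proof.

(ii) Both $\|\cdot\|^2$ and $G-\|\cdot\|^2$ are weakly lower semicontinuous. Hence $\|x_n\|\to\|x\|$, and so $x_n\to x$.

(iii) Weak compactness gives $K\ne\emptyset$. For $p_n=P_{K_n}x_n$ we have $\limsup\|p_n-x\|\le d(x,K)$, and every weak cluster point of $\{p_n\}$ lies in $K$. Hence $p_n\rightharpoonup P_Kx$ and $\|p_n-x\|\to d(x,K)$, so $p_n\to P_Kx$. The choice $x_n=x$ gives the claim about distances. ∎

For (1.1) we make the assumptions of [1]. The mapping $A$ is continuous and monotone, and:

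- $(B_1)$ $B(x,x)=0$;
- $(B_2)$ $B(x,y)+B(y,x)\le0$;
- $(B_3)$ $\limsup_{s\downarrow0}B(sz+(1-s)x,y)\le B(x,y)$;
- $(B_4)$ $B(x,\cdot)$ is convex and lower semicontinuous;
- $b$ is continuous, convex in its second argument, and $b(x,x)-b(x,y)-b(y,x)+b(y,y)\ge0$.

Then $\Theta$ itself satisfies $(B_1)$–$(B_4)$. By [17, 18], for $r>0$ and $w\in E$ there is a unique $u\in Q$ with
$$\Theta(u,q)+\tfrac1r\langle q-u,Ju-Jw\rangle\ge0\qquad\forall q\in Q.\tag{2.2}$$
For a maximal monotone $S$, there is a unique $u$ with $Jw\in Ju+rSu$; see [19]. In both cases we call $u$ the *resolvent* at $w$ with parameter $r$. A point solves the problem exactly when it is fixed by the resolvent.

**Definition 2.2.** Let $D\subset Q$ be nonempty, bounded, closed and convex, and put $R=\sup_{x\in D}\|x\|$. A *system* is a finite or countable set $\mathcal I$ of problems, partitioned into nonempty blocks $\mathcal I_j$, $j\in\Lambda$. Let $C_j$ be the set of points of $D$ that solve every problem in $\mathcal I_j$. Each $i\in\mathcal I_j$ is of one of the following types:

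- **(P1)** $T_ix=x$, where $T_i:Q\to Q$ is fixed-point closed and total quasi-$\phi$-asymptotically nonexpansive relative to $C_j$, with data $\zeta_{i,n},\mu_{i,n},\psi_i$;
- **(P2)** $0\in S_ix$, where $S_i$ is maximal monotone;
- **(P3)** $GMEP(B_i,A_i,b_i)$, under the assumptions above.

The set of common solutions of all the problems is denoted by $\Gamma$.

For $w\in D$ and $n\ge1$ we define a *cut* $H_{i,n}(w)$. For type (P1), put
$$H_{i,n}(w)=\{p:\ \phi(p,T_i^mw)\le\phi(p,w)+\zeta_{i,m}\psi_i(4R^2)+\mu_{i,m}\ \text{ for } m=n,\,n+1\}.$$
For types (P2) and (P3), fix parameters with $\inf_n r_{i,n}>0$ for each $i$. Let $u$ be the resolvent at $w$ with parameter $r_{i,n}$, and put
$$H_{i,n}(w)=\{p:\ \langle p-u,Ju-Jw\rangle\ge0\}.$$
Each cut is described by at most two continuous affine inequalities.

**Lemma 2.3.** Let $i\in\mathcal I_j$.

(i) $C_j\subset H_{i,n}(w)$ for all $w\in D$ and $n\ge1$.

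(ii) Suppose that $n_m\to\infty$, $w_m\in D$, $w_m\to y$, and $y\in H_{i,n_m}(w_m)$ for all $m$. Then $y$ solves problem $i$.

(iii) $C_j$ is closed and convex.

*Proof.* (i) For (P1), use $\phi(p,w)\le4R^2$. For (P2), apply monotonicity to the pairs $(p,0)$ and $(u,(Jw-Ju)/r_{i,n})$. For (P3), take $q=p$ in (2.2) and note that $\Theta(u,p)\le-\Theta(p,u)\le0$.

(ii) By Lemma 2.1(i), $\phi(y,w_m)\to0$. For (P1), the definition of the cut and Lemma 2.1(i) give
$$T_i^{n_m}w_m\to y,\qquad T_i(T_i^{n_m}w_m)\to y.$$
Hence $T_iy=y$.

For the other two types, let $u_m$ be the resolvent at $w_m$. By (2.1), $\phi(y,u_m)\le\phi(y,w_m)\to0$. Thus $u_m\to y$ and
$$u_m^*:=(Jw_m-Ju_m)/r_{i,n_m}\to0 .$$
For (P2), $u_m^*\in S_iu_m$ and the graph of $S_i$ is closed, so $0\in S_iy$.

For (P3), (2.2) and $(B_2)$ give $\Theta(q,u_m)\le\langle u_m-q,u_m^*\rangle\to0$. By $(B_4)$, $\Theta(q,y)\le0$ for every $q\in Q$. For $q_s=sq+(1-s)y$ with $0<s\le1$, it follows that
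$$0=\Theta(q_s,q_s)\le s\Theta(q_s,q)+(1-s)\Theta(q_s,y)\le s\Theta(q_s,q).$$
Now $(B_3)$ gives $\Theta(y,q)\ge0$.

(iii) By (i), and by (ii) with a constant sequence $w_m$, the set $C_j$ is the intersection of $D$ with all the cuts $H_{i,n}(w)$, where $i\in\mathcal I_j$, $n\ge1$ and $w\in D$. ∎

**Definition 2.4.** A *penalty* is a function $\Phi:[0,\infty)^\Lambda\to[0,\infty]$ that is convex, nondecreasing in each coordinate, lower semicontinuous for the product topology, and zero exactly at the origin. For $x\in D$, put
$$v(x)=\Phi\big((d(x,C_j))_{j\in\Lambda}\big),\qquad t^*=\min_Dv,$$
with $v\equiv\infty$ if some $C_j$ is empty.

A *tolerance* is a left-continuous function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$ and $\sigma(t)\ge t$. If $t^*<\infty$, put
$$\Gamma_\sigma=\{x\in D:v(x)\le\sigma(t^*)\}.$$

The function $v$ is convex and lower semicontinuous, so its minimum is attained. Hence $t^*=0$ if and only if $\Gamma\cap D\ne\emptyset$, and in that case $\Gamma_\sigma=\Gamma\cap D$.

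Examples of penalties are $\sup_js_j$ and $(\sum_j\rho_js_j^2)^{1/2}$ with $\rho_j>0$. A block can be made a hard constraint by setting $\Phi(s)=\infty$ whenever its coordinate is positive.

Our condition on the tolerance is
$$\lim_{s\uparrow t}\frac{(t-\sigma(s))^+}{t-s}=0\qquad\text{for every }t>0.\tag{2.3}$$
It holds automatically at every $t$ with $\sigma(t)>t$. At a point with $\sigma(t)=t$ it restricts the slope of $\sigma$ from the left. Thus $\sigma(t)=(1+\eta)t$ with $\eta>0$ satisfies (2.3), and $\sigma(t)=t$ does not.

The sets onto which we project are not nested, because the levels may rise. The next lemma replaces the usual monotonicity argument.

**Lemma 2.5.** Let $h_1\le h_2\le\cdots$ be convex lower semicontinuous functions $D\to[0,\infty]$. Put $h=\sup h_n$ and $t_n=\min_Dh_n$. Suppose that $t_n\le\ell_n<\infty$ and $\ell_n\to\ell<\infty$. Define
$$\theta_n=0\ \text{ if }\ell_n\ge\ell,\qquad\theta_n=\frac{\ell-\ell_n}{\ell-t_n}\ \text{ otherwise}.$$
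If $\theta_n\to0$, then $\{h\le\ell\}\ne\emptyset$ and
$$z_n:=\Pi^f_{\{h_n\le\ell_n\}}\omega_0\ \longrightarrow\ z:=\Pi^f_{\{h\le\ell\}}\omega_0 .$$

*Proof.* For $n\ge m$ we have $h_m(z_n)\le\ell_n$. So every weak cluster point $z'$ of $\{z_n\}$ satisfies $h_m(z')\le\ell$ for all $m$, that is, $h(z')\le\ell$. In particular $z$ is defined.

Let $a_n$ minimize $h_n$, and put $y_n=(1-\theta_n)z+\theta_na_n$. Since $0\le\theta_n\le1$,
$$h_n(y_n)\le(1-\theta_n)\ell+\theta_nt_n\le\ell_n .$$
Since $D$ is bounded, $y_n\to z$. Therefore
$$\limsup G(z_n)\le\lim G(y_n)=G(z).$$
Every weak cluster point of $\{z_n\}$ thus minimizes $G$ on $\{h\le\ell\}$, and so equals $z$. Lemma 2.1(ii) gives $z_n\to z$. ∎

## 3 Main result

**Theorem 3.1.** *Let $E$ be a reflexive, strictly convex and smooth Banach space such that $E$ and $E^*$ have the Kadec–Klee property. Consider a system on a bounded set $D$ as in Definition 2.2, a penalty $\Phi$, and a tolerance $\sigma$ satisfying (2.3). Put $\sigma_0=\sigma$ and $\sigma_k(t)=(1+1/k)t$ for $k\ge1$.*

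*Let $\{\alpha_n\}$ be a bounded real sequence. Let $(i_n,k_n)$ take each value in $\mathcal I\times\{0,1,2,\dots\}$ infinitely often, and let $j_n$ be the index of the block containing $i_n$. Starting from $Q_{1,j}=D$ for all $j$, define*
$$\begin{cases}
v_n(x)=\Phi\big((d(x,Q_{n,j}))_{j\in\Lambda}\big),\qquad t_n=\min_Dv_n,\\[2pt]
\omega_{n,k}=\Pi^f_{\{x\in D:\ v_n(x)\le\sigma_k(t_n)\}}\omega_0,\qquad\omega_n=\omega_{n,0},\\[2pt]
w_n=P_{Q_{n,j_n}}\big(\omega_{n,k_n}+\alpha_n(\omega_n-\omega_{n-1})\big),\\[2pt]
Q_{n+1,j_n}=Q_{n,j_n}\cap H_{i_n,n}(w_n),\qquad Q_{n+1,j}=Q_{n,j}\quad(j\ne j_n).
\end{cases}\tag{3.1}$$
*If some $Q_{n,j}$ is empty or $v_n\equiv\infty$, set $t_n=\infty$ and stop. Then:*

*(i) The process can stop only if $t^*=\infty$. If it does not stop, then $t_n\uparrow t^*$.*

*(ii) If $t^*<\infty$, then $\{\omega_n\}$ converges strongly to $\Pi^f_{\Gamma_\sigma}\omega_0$.*

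*(iii) If $\Gamma\cap D\ne\emptyset$, then $t_n=0$ and $\omega_n=\Pi^f_{\cap_jQ_{n,j}}\omega_0$ for all $n$, and the limit is $\Pi^f_{\Gamma\cap D}\omega_0$.*

Step $n$ uses one problem and computes $\omega_{n,k}$ only for $k=0$ and $k=k_n$. At most $n-1$ of the sets $Q_{n,j}$ differ from $D$, so all subproblems are convex and involve finitely many cuts.

*Proof.* We divide the proof into five steps.

**Step 1: the models bound $v$ from below.** By Lemma 2.3(i) and induction, the sets $Q_{n,j}$ are closed and convex, decrease in $n$, and contain $C_j$. Hence the $v_n$ are convex and lower semicontinuous, and
$$v_n\le v_{n+1}\le v,\qquad t_n\le t_{n+1}\le t^*.$$
If $t_n<\infty$, the level sets in (3.1) are nonempty because $\sigma_k(t_n)\ge t_n$. So the step is well defined.

If the process stops or $t_n\to\infty$, then $t^*=\infty$ and there is nothing more to prove. From now on, assume that $t:=\sup_nt_n<\infty$.

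Put $Q_{\infty,j}=\bigcap_nQ_{n,j}$. By Lemma 2.1(iii), these sets are nonempty and $d(x,Q_{n,j})\uparrow d(x,Q_{\infty,j})$. Since $\Phi$ is monotone and lower semicontinuous,
$$v_\infty(x):=\sup_nv_n(x)=\Phi\big((d(x,Q_{\infty,j}))_j\big)\le v(x).$$

**Step 2: for each $k\ge0$,**
$$\omega_{n,k}\to z_k:=\Pi^f_{\{v_\infty\le\sigma_k(t)\}}\omega_0.\tag{3.2}$$
Each $\sigma_k$ is a tolerance satisfying (2.3). We apply Lemma 2.5 with $h_n=v_n$, $\ell_n=\sigma_k(t_n)$ and $\ell=\sigma_k(t)$.

If $t_n=t$ for some $n$, then eventually $\ell_n=\ell$ and $\theta_n=0$. Otherwise $t_n<t$ for all $n$, and $\ell_n\to\ell$ by left continuity. If $\ell>t$, then $\theta_n\le|\ell-\ell_n|/(\ell-t)\to0$. If $\ell=t$, then
$$\theta_n=\frac{(t-\sigma_k(t_n))^+}{t-t_n}\to0$$
by (2.3). This proves (3.2). In particular, $\alpha_n(\omega_n-\omega_{n-1})\to0$.

**Step 3: $v(z_k)=v_\infty(z_k)$ for each $k\ge0$.** Fix $j\in\Lambda$ and put $y_{k,j}=P_{Q_{\infty,j}}z_k$. Let $i\in\mathcal I_j$, and consider the infinitely many $n$ with $(i_n,k_n)=(i,k)$. Along these indices, Step 2 and Lemma 2.1(iii) give $w_n\to y_{k,j}$. Also
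$$y_{k,j}\in Q_{n+1,j}\subset H_{i,n}(w_n).$$
By Lemma 2.3(ii), $y_{k,j}$ solves problem $i$. As $i\in\mathcal I_j$ was arbitrary, $y_{k,j}\in C_j$.

Since $C_j\subset Q_{\infty,j}$, we obtain
$$d(z_k,C_j)=\|z_k-y_{k,j}\|=d(z_k,Q_{\infty,j}).$$
This holds for every $j$, which proves the claim.

**Step 4: $t=t^*$.** For $k\ge1$, Steps 1–3 give
$$t\le t^*\le v(z_k)=v_\infty(z_k)\le(1+1/k)\,t.$$
Letting $k\to\infty$ proves (i).

**Step 5: identification of the limit.** By Steps 3 and 4, $z_0\in\Gamma_\sigma$. Since $v_\infty\le v$, we have $\Gamma_\sigma\subset\{v_\infty\le\sigma(t^*)\}$, and $z_0$ minimizes $G$ on this larger set. Hence $z_0=\Pi^f_{\Gamma_\sigma}\omega_0$, which proves (ii).

If $\Gamma\cap D\ne\emptyset$, then $t^*=0$, so $t_n=0$ for all $n$. Since $\{v_n\le0\}=\bigcap_jQ_{n,j}$, assertion (iii) follows. ∎

The tolerance is needed because the cuts bound $t^*$ only from below. Interior points provide upper bounds as well.

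**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $\mathcal I$ is finite, that $\Phi$ is finite and continuous, and that a point $a_j\in\operatorname{int}C_j$ is given for each $j$. Start with $Y_{1,j}=\{a_j\}$, and modify (3.1) as follows.*

- *In the definition of $\omega_n=\omega_{n,0}$, replace $\sigma_0(t_n)$ by*
$$s_n=\min_{x\in D}\Phi\big((d(x,\operatorname{co}Y_{n,j}))_j\big).$$
- *If $k_n\ge1$ and $q_n=(1-1/k_n)w_n+a_{j_n}/k_n$ lies in $C_{j_n}$, add $q_n$ to $Y_{n,j_n}$. Leave the sets unchanged otherwise.*

*Then $t_n\uparrow t^*$, $s_n\downarrow t^*$, and $\{\omega_n\}$ converges strongly to $\Pi^f_{\operatorname{argmin}v}\omega_0$.*

The membership test for $q_n$ takes one evaluation for each problem in the block.

*Proof.* Here $t^*<\infty$, and Step 1 is unchanged. Since $\operatorname{co}Y_{n,j}\subset C_j$, the numbers $s_n$ decrease to some $s\ge t^*$. Lemma 2.5, with $\theta_n=0$, gives
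$$\omega_n\to z_0:=\Pi^f_{\{v_\infty\le s\}}\omega_0.$$
Step 2 for $k\ge1$, and Steps 3 and 4, now apply without change.

Fix $k\ge1$, $j\in\Lambda$ and $i\in\mathcal I_j$. Along the indices with $(i_n,k_n)=(i,k)$,
$$q_n\to(1-1/k)y_{k,j}+a_j/k\in\operatorname{int}C_j.$$
So these points are eventually accepted, and
$$\lim_nd(z_k,\operatorname{co}Y_{n,j})\le d(z_k,C_j)+2R/k.$$
Consequently
$$s\le\Phi\big((d(z_k,C_j)+2R/k)_j\big).$$
The function $\Phi$ is uniformly continuous on $[0,4R]^\Lambda$, and $v(z_k)\le(1+1/k)t^*$. Letting $k\to\infty$ gives $s=t^*$. The argument of Step 5 then shows that $z_0=\Pi^f_{\{v\le t^*\}}\omega_0$. ∎

We next show that the restrictions in Theorem 3.1 belong to the problem and not to the scheme. Two maximal monotone operators on a Hilbert space $H$ suffice.

**Definition 3.3.** A *method* knows all the data except one maximal monotone operator $S_2$. At step $n$ it chooses $(x,r)\in H\times(0,\infty)$, receives the resolvent $(I+rS_2)^{-1}x$, and outputs a point $\omega_n$. Its choices and outputs are arbitrary deterministic functions of the answers received so far.

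By repeating outputs, this covers any finite number of evaluations per step. In particular, it covers (3.1).

**Lemma 3.4.** *Let $H=H'\times\mathbb R$ and $Q=Q'\times[0,1]$, where $H'$ is a Hilbert space and $Q'\subset H'$ is closed and convex. Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $Q'$ with nonempty intersection, and let $U_1,U_2,\dots\subset H$.*

*For every method there is a maximal monotone $S_2$, with domain in $Q$, such that $S_2^{-1}0=K\times Z$ for a nonempty closed interval $Z\subset[0,1]$, and one of the following holds:*

*(A) $K=K_k$ for some $k$, and $\omega_n\notin U_k$ for all large $n$;*

*(B) $K=\bigcap_kK_k$, and there are $n_1<n_2<\cdots$ with $\omega_{n_k}\in U_k$ for all $k$.*

*Proof.* We run the method while maintaining an index $k$, an interval $Z$ and a function $g$. Initially
$$k=1,\qquad Z=[0,1],\qquad g=d(\cdot,K_1\times\mathbb R)^2.$$
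The function $g$ will be positive at every answer given so far. To *insert* a closed convex set $M$ means to replace $g$ by $\max\{g,\gamma\,d(\cdot,M)^2\}$, where $\gamma\in(0,1]$ is so small that the values at these finitely many answers do not change.

On receiving a query $(x,r)$, replace $Z$ by a nondegenerate closed subinterval that omits the last coordinate of $P_Qx$, and insert $H'\times Z$. Then $g(P_Qx)>0$. Answer with
$$y=\operatorname*{argmin}_{q\in Q}\Big(g(q)+\frac1{2r}\|q-x\|^2\Big).$$

We check that $g(y)>0$. Otherwise $y$ lies in every set used in $g$, so $g\le\|\cdot-y\|^2$. Comparing $y$ with $y+s(q-y)$ and letting $s\downarrow0$ gives $\langle y-x,q-y\rangle\ge0$ for all $q\in Q$. Thus $y=P_Qx$, which contradicts $g(P_Qx)>0$.

After the output $\omega_n$, if $\omega_n\in U_k$, insert $K_{k+1}\times\mathbb R$ and increase $k$ by one.

Let $\bar g$ be the supremum of the successive functions $g$. All the sets used have a common point $p\in Q$, so $0\le\bar g\le\|\cdot-p\|^2$. Hence $\bar g$ is a finite, convex and lower semicontinuous function. Let $\iota_Q$ be the indicator function of $Q$. Then $S_2=\partial(\bar g+\iota_Q)$ is maximal monotone, and its zeros are the points of $Q$ where $\bar g=0$. They form a set $K\times Z$, where $Z$ is now the intersection of the intervals.

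The function $\bar g$ dominates each function $g$ used for an answer $y$, and agrees with it at $y$. So $y$ still solves its minimization problem with $\bar g$ in place of $g$. Every answer is therefore the true resolvent of $S_2$. Case (A) occurs if $k$ increases finitely often, and case (B) occurs otherwise. ∎

**Theorem 3.5.** *Let $\Phi$ be a norm on $\mathbb R^2$ that is nondecreasing on $[0,\infty)^2$. Consider two blocks $C_1=S_1^{-1}0$ and $C_2=S_2^{-1}0$, where $S_1,S_2$ are maximal monotone with domains in $Q$.*

*(a) Suppose that a tolerance $\sigma$ violates (2.3). There are a bounded set $Q=D\subset\ell^2$ and an operator $S_1$ such that no method converges strongly to a point of $\Gamma_\sigma$ for every $S_2$.*

*(b) There are a box $Q=D\subset\mathbb R^3$ and an operator $S_1$ such that no method converges to a minimizer of $v$ for every $S_2$.*

*(c) There are an unbounded set $Q\subset\mathbb R^3$ and an operator $S_1$ with the following property. Any method that converges to a point of $C_1\cap C_2$ whenever this set is nonempty is unbounded for some $S_2$ for which the distance between $C_1$ and $C_2$ equals $1$ and is attained.*

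*Proof.* In each case we write points as $x=(\xi,y,\nu)$ and take $Q=[0,h]\times Y\times[0,1]$. The operator $S_1$ is the normal cone operator of $C_1=\{x\in Q:\xi=0\}$. We apply Lemma 3.4 with $Q'=[0,h]\times Y$.

Put $c=\min_{0\le\lambda\le1}\Phi(\lambda,1-\lambda)>0$. For $x\in Q$ we have $d(x,C_1)=\xi$, and therefore
$$v(x)\ge c\,\big(\xi+d(x,C_2)\big),\qquad t^*=c\,\min\{\xi:(\xi,y)\in K\}.\tag{3.3}$$
The value $t^*$ is attained on a shortest segment joining $C_1$ to $C_2$.

(a) There are $\bar t>0$, $\theta\in(0,1]$ and a sequence $s_k\uparrow\bar t$, with $0<s_k<\bar t$, such that
$$\bar t-\sigma(s_k)\ge\theta(\bar t-s_k).$$
Put $h=\bar t/c$ and $\varepsilon_k=(\bar t-s_k)/c$. After passing to a subsequence, we may assume that $h\varepsilon_1\le\theta/4$ and $\varepsilon_{k+1}\le\theta\varepsilon_k/4$. Take
$$Y=\Big\{y\in\ell^2:y_m\ge0,\ \sum_my_m\le1\Big\},$$
$$K_k=\Big\{(\xi,y)\in Q':\xi+\sum_{m\ge k}\varepsilon_my_m\ge h\Big\},\qquad U_k=\{x:y_k>\theta/4\}.$$
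The sets $K_k$ decrease, and their intersection is $\{h\}\times Y$. The ambient space $\mathbb R\times\ell^2\times\mathbb R$ is isometric to $\ell^2$.

In case (B), the $k$-th coordinate of the $y$-component of $\omega_{n_k}$ exceeds $\theta/4$ for every $k$. Hence $\{\omega_n\}$ does not converge strongly.

In case (A), (3.3) gives $t^*=c(h-\varepsilon_k)=s_k$. Let $x\in\Gamma_\sigma$, and put
$$N=\Big(1+\sum_{m\ge k}\varepsilon_m^2\Big)^{1/2},\qquad\text{so that}\quad1\le N\le1+\varepsilon_k^2.$$
Estimate $d(x,C_2)$ from below by the distance to the half-space defining $K_k$. Together with (3.3), this gives
$$\frac{h-\varepsilon_ky_k-\varepsilon_{k+1}}N\le\xi+d(x,C_2)\le\frac{\sigma(s_k)}c\le h-\theta\varepsilon_k .$$
Since $N(h-\theta\varepsilon_k)\le h+h\varepsilon_k^2-\theta\varepsilon_k$, it follows that
$$y_k\ge\theta-\frac{\varepsilon_{k+1}}{\varepsilon_k}-h\varepsilon_k\ge\frac\theta2 .$$
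But the outputs eventually satisfy $y_k\le\theta/4$. They cannot converge to a point of $\Gamma_\sigma$.

(b) Take $h=1$, $Y=[-1,1]$, $\varepsilon_k=3^{-k-1}$ and
$$K_k=\{(\xi,y)\in Q':\xi\ge1-2\varepsilon_k+(-1)^k\varepsilon_ky\},\qquad U_k=\{x:(-1)^{k+1}y>1/2\}.$$
The lower bound for $\xi$ ranges over $[1-3\varepsilon_k,1-\varepsilon_k]$, so the sets $K_k$ decrease. Their intersection is $\{1\}\times Y$. In case (B) the outputs oscillate and do not converge.

In case (A), the least value $\delta$ of $\xi$ on $K_k$ is attained only at $y=(-1)^{k+1}$. Let $x$ minimize $v$, and put $x'=P_{C_2}x=(\xi',y',\nu')$. By (3.3),
$$\delta\ge\xi+\|x-x'\|\ge\xi'\ge\delta .$$
Equality throughout forces $\xi'=\delta$ and $y=y'=(-1)^{k+1}$. Thus every minimizer lies in the open set $U_k$, which the outputs eventually avoid.

(c) Take $h=1$, $Y=[0,\infty)$ and
$$K_k=\{(\xi,y)\in Q':\xi\ge1-y/k\},\qquad U_k=\{x:y>k-1\}.$$
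In case (A), $C_1\cap C_2=\{0\}\times[k,\infty)\times Z$ is nonempty, while the outputs eventually satisfy $y\le k-1$. The hypothesis on the method excludes this case. So (B) holds. The outputs are then unbounded, and $C_2=\{1\}\times[0,\infty)\times Z$ is at distance $1$ from $C_1$. ∎

**Remark 3.6.** By Theorems 3.1 and 3.5(a), condition (2.3) characterizes the tolerances that deterministic methods can guarantee on bounded subsets of $\ell^2$. This is so whether one asks for the point $\Pi^f_{\Gamma_\sigma}\omega_0$ or for an arbitrary point of $\Gamma_\sigma$. We do not determine the exact condition in a fixed finite dimension, and we claim no rate of convergence.

## 4 Application

### 4.1 Consistent systems on unbounded sets

Put $D_m=\{x\in Q:G(x)\le\min_QG+m\}$ for $m\ge1$. These sets are nonempty, bounded, closed and convex.

**Corollary 4.1.** *Let $E$ be as in Theorem 3.1, and let $Q$ be closed and convex, possibly unbounded. Consider countably many problems of types (P1)–(P3) whose common solution set $\Gamma\subset Q$ is nonempty, with each $T_i$ total quasi-$\phi$-asymptotically nonexpansive relative to $\Gamma$.*

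*Run (3.1) with a single block, $\Phi(s)=s$, $\sigma(t)=2t$ and $D=D_1$. Whenever it stops, restart it with the next set $D_m$. Then there are finitely many restarts, and the iterates converge strongly to $\Pi^f_\Gamma\omega_0$.*

*Proof.* With one block, $t_n\in\{0,\infty\}$. If $\Gamma\cap D_m=\emptyset$, then $t^*=\infty$, so the run stops by The 3.1(i). For the first $m$ with $\Gamma\cap D_m\ne\emptyset$, Theorem 3.1(iii) gives convergence to the unique minimizer of $G$ on $\Gamma\cap D_m$. Since $D_m$ is a sublevel set of $G$ in $Q$, this point is the unique minimizer on $\Gamma$. ∎

The hypotheses of [1, Theorem 3.1] imply those of Corollary 4.1, and the limit is the same. The scheme is different. In particular, the error term $\delta_n$ in [1] involves a point of $\Gamma$, whereas no such point is used here.

### 4.2 Systems on a bounded set with no compatibility assumption

**Corollary 4.2.** *Let $E$ be as in Theorem 3.1, and let $Q$ be bounded, closed and convex. Take countably many problems of the following kinds:*

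- *fixed point problems for closed mappings $T_i:Q\to Q$, each total quasi-$\phi$-asymptotically nonexpansive relative to its own nonempty fixed point set;*
- *inclusions $0\in S_ix$, with $S_i$ maximal monotone and its domain contained in $Q$;*
- *problems $GMEP(B_i,A_i,b_i)$ as in Section 2.*

*List their solution sets as $C_1,C_2,\dots$. Let $\eta>0$, and let $\rho_j>0$ be summable. Run (3.1) with $D=Q$, one problem per block, $\Phi(s)=\sum_j\rho_js_j^2$ and $\sigma(t)=(1+\eta)t$. Then $\{\omega_n\}$ converges strongly to the generalized $f$-projection of $\omega_0$ onto*
$$\Big\{x\in Q:\ \sum_j\rho_jd(x,C_j)^2\le(1+\eta)\min_{y\in Q}\sum_j\rho_jd(y,C_j)^2\Big\}.$$
*This set equals $\Gamma$ whenever $\Gamma\ne\emptyset$.*

*Proof.* A maximal monotone operator with bounded domain in a reflexive space is surjective [19]. A bifunction satisfying $(B_1)$–$(B_4)$ has an equilibrium point on every nonempty weakly compact convex set [17]. So each $C_j$ is nonempty, and $t^*\le4R^2\sum_j\rho_j<\infty$. Apply Theorem 3.1. ∎

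Taking $A_i=0$ gives the result for generalized equilibrium problems. Taking $B_i=b_i=0$ gives it for monotone variational inequalities.

### 4.3 Application in Hilbert space

Let $H$ be a Hilbert space and $D\subset H$ a closed ball. Let $g_1,\dots,g_m:H\to\mathbb R$ be continuous convex functions with
$$C_j=\{x\in D:g_j(x)\le0\}\ne\emptyset .$$
Choose $g_j'(x)\in\partial g_j(x)$. Put $T_jx=x$ if $g_j(x)\le0$, and otherwise
$$T_jx=x-\frac{g_j(x)}{\|g_j'(x)\|^2}\,g_j'(x).$$

**Corollary 4.3.** *Take $Q=H$, $f=0$, one problem $T_jx=x$ per block, and $v=\sum_jd(\cdot,C_j)^2$. For $\sigma(t)=(1+\eta)t$ with $\eta>0$, the sequence (3.1) converges strongly to the metric projection of $\omega_0$ onto $\{x\in D:v(x)\le(1+\eta)t^*\}$.*

*If points $a_j\in\operatorname{int}D$ with $g_j(a_j)<0$ are given, then the scheme of Theorem 3.2 converges strongly to the minimizer of $v$ on $D$ nearest to $\omega_0$.*

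*Proof.* If $g_j(x)>0$, then $T_jx$ is the projection of $x$ onto a half-space containing $\{g_j\le0\}$. Hence $T_j$ is quasi-nonexpansive, with fixed point set $\{g_j\le0\}$.

Suppose that $x_n\to x$ and $T_jx_n\to x$. The subgradients $g_j'(x_n)$ are bounded, so
$$g_j(x_n)^+=\|g_j'(x_n)\|\,\|x_n-T_jx_n\|\to0 .$$
Thus $g_j(x)\le0$, and $T_j$ is fixed-point closed. Theorems 3.1 and 3.2 now apply. ∎
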